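# Convergence of Accomplice Manipulation from Non-Truthful Profiles Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In an accomplice manipulation game, men permute the complete lists that they submit to the Deferred Acceptance (DA) algorithm. A man changes his list only if an allied woman strictly gains and he does not lose. Hosseini, Lisowski, and Pathak gave a dynamic that reaches a Nash equilibrium (NE) within $n^2$ steps from the truthful profile, and asked what happens from other profiles.

We show that, from a given profile, it is PSPACE-complete to decide whether some sequence of best responses reaches an NE, and also whether every such sequence does. This holds even when the allied pairs are disjoint. We also construct a market in which two best responses from the truthful profile make every NE unreachable.

In contrast, if every strategic man is allied with all women, then $O(n^5)$ suitable better responses lead from any profile to an NE with a stable outcome. This guarantee fails once each man omits a single woman. Finally, under complete alliances, and in the women's self-manipulation game, uniformly random play from a profile with one misreport can take $n^{\Omega(n)}$ expected steps.

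## 1 Introduction

Clearinghouses for school seats and medical residencies match two sides of a market on the basis of reported rankings. Their standard tool is DA (Gale and Shapley, 1962). A proposing agent, conventionally a man, gains nothing for himself by lying to DA (Dubins and Freedman, 1981; Roth, 1982). He can, however, change the partners of other agents, and so he can serve as the *accomplice* of a woman (Bendlin and Hosseini, 2019; Hosseini, Umar, and Vaish, 2021).

Hosseini, Lisowski, and Pathak (2025) studied the game that arises when many such pairs act independently. They proved that a pure NE always exists, and that *push-up* manipulations reach one from the truthful profile in at most $n^2$ steps while preserving stability.

A market need not start from truthful reports, since participants make mistakes and keep outdated lists. The predictive value of equilibrium therefore depends on whether agents can find one from wherever they happen to be. Convergence from non-truthful profiles is the first open problem of their paper, and it is the subject of this one.

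**Our Results and Techniques.** We work in their model, with $n$ men, $n$ women, complete lists, and truthful women.

Our main result (Theorem 2) is that convergence from a given profile is PSPACE-complete, even if no agent belongs to two strategic pairs. Both possible and guaranteed convergence are hard, for better responses, best responses, and push-ups alike. Thus an NE is easy to compute, yet the shortest route to one can have length $2^{n^{\Omega(1)}}$, and there may be no route at all.

Small perturbations suffice to prevent convergence (Theorem 1). In one market, a single man swaps his top two choices, and every continuation then cycles through unstable matchings forever. In a variant, this trap is entered from the truthful profile by two best responses.

On the positive side, if every strategic man is allied with all $n$ women, a stable NE can be reached from every profile by polynomially many better responses (Theorem 3). No smaller positive number of allies per man gives this guarantee. Even when short routes exist, random play can take $n^{\Omega(n)}$ expected steps (Theorem 4). The same lower bound holds for self-manipulation by women (Theorem 5).

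The obstacle to simulating computation is that a rejection chain cannot branch. We work around it by storing information in a queue of *stuck* men, each matched to a woman whom he had promoted safely at an earlier time. Their rejection chains are arcs on a circle. A stuck man can free himself only by passing his position to a successor, and he may do so only if the arcs pass a test determined by his ally's preferences.

**Related Literature.** Hosseini, Lisowski, and Pathak (2025) exhibit a best-response cycle. It passes through the truthful profile, so an NE remains reachable from it. Haeringer and Hałaburda (2011) study better-reply learning under DA by self-interested agents and observe that it need not converge. Permutation manipulations by women and their equilibria are studied by Teo, Sethuraman, and Tan (2001), Gupta, Iwama, and Miyazaki (2015), and Shen, Deng, and Tang (2021).

In decentralized markets, where the state is a matching, Roth and Vande Vate (1990) show that satisfying blocking pairs can always lead to stability. Ackermann et al. (2011) show that doing so randomly can take exponential time. Theorems 3 and 4 are analogues in which the state is a profile of reports.

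PSPACE-completeness of game dynamics is known for other succinct games (Fabrikant and Papadimitriou, 2008; Mirrokni and Skopalik, 2009). The connection between stable matchings and comparator networks, on which our constructions build, is due to Mayr and Subramanian (1992) and Subramanian (1994); see also Cook, Filmus, and Lê (2014).

## 2 Preliminaries

**Stable Matching.** A market has a set $M$ of $n$ men and a set $W$ of $n$ women. Each agent $i$ has a true strict order $\succ_i$ over the other side. A pair $(m,w)$ *blocks* a matching $\mu$ if $w\succ_m\mu(m)$ and $m\succ_w\mu(w)$. A matching with no blocking pair is *stable*. These terms refer to true preferences unless we say otherwise. We write $\nu\succeq_W\mu$ if every woman weakly prefers $\nu$ to $\mu$.

**The Deferred Acceptance Algorithm.** Men propose in the order of their reported lists, and each woman holds her best proposal so far. We use two standard facts.

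- **(F1)** The outcome does not depend on the order of proposals. Among the matchings stable for the reported lists, it is best for every man and worst for every woman. This also holds for incomplete lists (Gale and Shapley, 1962; McVitie and Wilson, 1971).
- **(F2)** Fix all lists except that of $m$. His *menu* is the set of women he obtains with some list. DA gives him the first woman on his reported list who belongs to his menu. This restates strategyproofness (Dubins and Freedman, 1981; Roth, 1982).

**Accomplice Manipulation Game.** The game is given by a set $P\subseteq M\times W$ of strategic pairs. Men who occur in $P$ may report any complete list, and everyone else is truthful.

A change of list by $m$ is a *better response* for $(m,w)\in P$ if $w$ becomes strictly better off and $m$ is no worse off. It is a *best response* if no better response for that pair gives $w$ a better partner. It is a *push-up* if it only moves some women from below $m$'s current partner to above her. An NE is a profile with no better response.

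## 3 Markets from Comparator Networks

This section develops the tools for all our lower bounds.

### 3.1 Networks

A *network* consists of $k$ players and some comparators, joined by wires that carry bits. Each wire has one source and at most one destination, distinct from its source.

- A comparator $g$ has a first input $e$ and a second input $e'$. Its outputs are $\vee_g=e\vee e'$ and $\wedge_g=e\wedge e'$.
- Player $j$ has outputs $\beta_j,\sigma_j$ and an input $\gamma_j$. We require that $\gamma_j$ is reached from $\beta_j$ by following AND outputs.
- Player $j$ also has a set $T_j$ of *watched* wires.

Wires without a destination are *drains*. Counting sources and destinations shows that there are exactly $k$ drains.

Given a set $B$ of *raised* players, a *solution* is an assignment of bits that satisfies the comparator equations and
$$\beta_j=[j\in B],\qquad \sigma_j=[j\notin B]\vee\gamma_j .$$
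The equations are monotone, so there is a least solution. Wire values refer to it unless another solution is specified. A raised player is *stuck* if $\sigma_j=0$ and *waiting* otherwise. A player with $\sigma_j=0$ in any solution is stuck.

**The Market of a Network.** Each wire $e$ contributes a man $r_e$ and a woman $h_e$. Each comparator $g$ contributes a man $o_g$ and a woman $u_g$. Each player $j$ contributes men $m_j,a_j,a'_j$ and women $w_j,w'_j,y_j$. Write $x_j=h_{\sigma_j}$ and $z_j=h_{\beta_j}$.

The true lists begin as follows and continue arbitrarily. In the women's columns, $e$ and $e'$ are the first and second inputs of $g$.

| Man | List | Woman | List |
|---|---|---|---|
| $m_j$ | $x_j,\ z_j$ | $x_j$ | $m_j,\ r_{\sigma_j}$ |
| $r_e$ | $h_e$, all $w_j$ with $e\in T_j$, $\mathrm{dest}(e)$ | $z_j$ | $r_{\gamma_j},\ m_j,\ r_{\beta_j}$ |
| $o_g$ | $u_g,\ h_{\vee_g}$ | $u_g$ | $r_e,\ r_{e'},\ o_g$ |
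| $a_j$ | $w_j,\ w'_j$ | $h_{\vee_g}$ | $o_g,\ r_{\vee_g}$ |
| $a'_j$ | $w'_j,\ w_j$ | $h_{\wedge_g}$ | $r_{e'},\ r_{\wedge_g}$ |
| | | $w_j$ | $a'_j$, the men of the wires in $T_j$, $a_j$ |
| | | $w'_j$ | $a_j,\ a'_j$ |
| | | $y_j$ | the $k$ men of the drains |

Here $\mathrm{dest}(e)$ is:

- $u_g$, if $e$ is the first input of $g$;
- $u_g,h_{\wedge_g}$, if $e$ is the second input of $g$;
- $z_j$, if $e=\gamma_j$;
- $y_1,\dots,y_k$, if $e$ is a drain.

The strategic men are $A=\{m_1,\dots,m_k\}$, and we put $P_0=\{(m_j,w_j):j\le k\}$. A profile is *proper* if every $m_j$ reports $x_j$ above $y_k$. Its raised set consists of those $j$ for which $m_j$ reports $z_j$ above $x_j$.

Although each strategic man has $n!$ lists, the next lemma reduces his choice to one bit.

**Lemma 1 (Simulation).** *Consider a proper profile with raised set $B$.*

1. *The outcome depends only on $B$. Woman $h_e$ rejects $r_e$ exactly when $e$ is on. Man $m_j$ gets $z_j$ if $j$ is stuck, and $x_j$ otherwise.*
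2. *For any $P\subseteq A\times W$, a better response leads to a proper profile. It either raises a player who is then waiting, or lowers a stuck player.*
3. *For $P=P_0$, such a switch by $j$ is a better response exactly when all wires of $T_j$ are off before it and at least one is on after it. It is then a best response and can be made by a push-up.*

*Proof.* We first make an observation about arbitrary reports by $A$. A non-strategic man never goes beyond the displayed part of his list. That part either ends with a woman who ranks him first, or ends with all of $y_1,\dots,y_k$, who rank the $k$ drain men first.

Every woman other than $y_1,\dots,y_k$ is the first choice of a non-strategic man. Run DA one proposal at a time, starting with these proposals. When a drain man proposes to $y_k$, each of the other $n-1$ women holds a man. So he is her only suitor, and the run ends.

(1) Define the *short market* by keeping only the displayed lists, with $m_j$ listing $z_j,x_j$ if $j\in B$ and only $x_j$ otherwise. No man exhausts his list, so its outcome is a perfect matching. This matching is stable for the full reported lists.

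In the full market, $x_j$ never rejects $m_j$, so no strategic man reaches $y_k$. Hence $y_k$ gets a drain man. He was rejected by $y_1,\dots,y_{k-1}$, who therefore get drain men as well. Every other woman has a displayed suitor. So the full outcome uses only pairs of the short market and is stable there. By men-optimality in both markets, the two outcomes agree.

In the short market, a proposal from some $r_e$ to $w_j$ displaces $a_j$, who displaces $a'_j$. Then $w_j$ takes $a'_j$ and rejects everyone else. Thus every $r_e$ rejected by $h_e$ goes on to $\mathrm{dest}(e)$.

Mark $e$ when $h_e$ rejects $r_e$. By the table, a wire is eventually marked once the right side of its equation becomes $1$, and it is never marked earlier. For $\beta_j$, this uses the fact that $\gamma_j$ cannot be marked before $\beta_j$. The marks therefore form the least solution.

(2) Suppose $m_j$ switches to a list with $y_k$ above $x_j$. If he proposes to $y_k$, he is her only suitor and becomes worse off. Otherwise he is matched above $y_k$, and he avoids a loss only if he has $z_j$ both before and after. Exchanging $x_j$ and $y_k$ in his new list then leaves the run unchanged and gives a proper profile with the same $B$. So nobody gains.

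A better response therefore leads to a proper profile and changes $B$. Raising a player who becomes stuck hurts him. After a waiting player is lowered, the old outcome is still stable for the reported lists, so no woman gains, by (F1).

(3) Neither remaining kind of switch hurts $m_j$. Woman $w_j$ gets her first choice $a'_j$ if a watched wire is on, and $a_j$ otherwise. The switch can be made by moving $z_j$ or $x_j$ to the front. ∎

### 3.2 Tracks

A *track* consists of $N$ lanes that run clockwise around a circle and are cut into wires by comparators. The *height* at a point is $h$ if exactly lanes $1,\dots,h$ are on there. We attach two kinds of devices, at distinct points. In each comparator the lane is the first input, and a *carry* wire is the second.

- At an **entry**, the carry meets lanes $1,\dots,N$ in order. Each OR output continues the lane and each AND output continues the carry. The last carry is the *overflow*. A carry of $0$ changes nothing. A carry of $1$ changes the height from $h$ to $\min(h+1,N)$, and it overflows exactly when $h=N$.
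- At an **exit**, the carry meets lanes $N,\dots,1$ in order. Each AND output continues the lane and each OR output continues the carry. The last carry is a drain. A carry of $1$ leaves the height unchanged. A carry of $0$ changes it from $h$ to $\max(h-1,0)$.

A player with *arc* $I_j=(s_j,t_j)$ has an entry at $s_j$, fed by $\beta_j$ and with overflow $\gamma_j$. He also has an exit at $t_j$, fed by $\sigma_j$.

**Lemma 2 (Sweep).** *Suppose a point $o$ lies outside the closed arcs of all raised players. Scan clockwise from $o$. A raised player is stuck exactly when fewer than $N$ arcs of previously found stuck players contain his start. The height at any point between devices is the number of stuck arcs containing it.*

*Proof.* The description gives a solution with height $0$ at $o$. So the least solution also has height $0$ there. All later values are then forced in scanning order. Indeed, an unraised player has $\beta_j=0$ and $\sigma_j=1$, and a raised player's entry is scanned before his exit. ∎

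If exactly $N$ players are stuck, we call the intersection of their arcs the *zone*.

**Lemma 3 (Handover).** *Suppose exactly $N$ players are stuck and no arc contains another. Suppose also that the closed raised arcs, together with any one further closed arc, do not cover the circle.*

1. *A newly raised player is waiting exactly when his start lies in the zone. In that case no other player changes status.*
2. *If a stuck player is lowered, the first waiting player, if there is one, becomes stuck. No other player changes status.*

*Proof.* Part (1) is immediate from Lemma 2. For (2), the remaining $N-1$ stuck players are scanned first and stay stuck. The first waiting player then becomes stuck. His arc extends past the old zone, so the starts of the other waiting players are again covered $N$ times. ∎

Our simplest track is the *ring* $\mathcal R_L$. It has one lane, circumference $k=3L+2$, and $k$ players indexed modulo $k$, with $I_j=(j,\,j+L+\tfrac12)$. If
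$$i\in B\subseteq\{i,i+1,\dots,i+L\},\tag{1}$$
then only $i$ is stuck. Lemma 3 applies, because the raised arcs and one more arc cover length at most $3L+1$.

## 4 Accomplice Manipulation Games

We first construct a trap, then use it in the hardness proof, and finally turn to complete alliances.

### 4.1 Dynamics That Cannot Converge

**Theorem 1 (Traps).**

1. *There is a market with five strategic men, and a profile in which one man swaps his top two choices and everyone else is truthful, with the following property. For every $d\in\{1,\dots,n-1\}$, there is a set $P$ giving each strategic man $d$ allies such that no sequence of better responses reaches an NE or a stable matching.*
2. *There is an accomplice game in which two best responses lead from the truthful profile to a profile from which no sequence of better responses reaches an NE or a stable matching.*

*Proof.* (1) Take $\mathcal R_1$, and let $T_j$ consist of $\gamma_j$ and the lane at the point $j+\frac74$. Take any $P$ with
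$$P_0\subseteq P\subseteq (A\times W)\setminus\{(m_j,x_j):j\le5\}.$$
Start from $B=\{1\}$. We claim that the only possible sequence of raised sets is
$$\{1\}\to\{1,2\}\to\{2\}\to\{2,3\}\to\cdots .$$
Each displayed move is a better response by Lemma 1(3). By Lemmas 1(2) and 3, the only other candidate is to lower $i$ when $B=\{i\}$.

All drains are on before and after that move, and the only wire it turns on is $\sigma_i$. So in the short market, only two women receive a new proposal: $x_i$ and the woman of the comparator at $t_i$. The latter previously had her first choice. Thus only $x_i$ gains, and she is not an ally of $m_i$. This proves the claim.

At every state of the sequence some $i$ is stuck, and $(m_i,x_i)$ blocks the outcome.

(2) Let $e$ be the drain of player 1 in the same market. Add men $d_0,d_1,d_2$ and women $f_0,f_1,f_2$, and let the following true lists begin as shown.

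| Man | List | Woman | List |
|---|---|---|---|
| $d_0$ | $h_e,\ f_1,\ f_0$ | $f_0$ | $d_0,\ m_1$ |
| $d_1$ | $f_1,\ f_2$ | $f_1$ | $d_2,\ d_0,\ m_1,\ d_1$ |
| $d_2$ | $f_2,\ f_1$ | $f_2$ | $d_1,\ d_2$ |
| $m_1$ | $f_0,\ x_1,\ z_1$ | | |
| $r_e$ | $y_1,\dots,y_5,\ h_e$ | | |

Woman $h_e$ ranks $d_0$ directly after $r_e$, and $y_1$ ranks $r_e$ first. In all other cases old agents rank new agents last. Let $P=P_0\cup\{(m_1,f_1),(r_e,f_0)\}$.

Under truthful reports, $m_1$ gets $f_0$, $d_0$ gets $h_e$, $d_1$ gets $f_1$, and $r_e$ gets $y_1$.

First, $m_1$ reports $f_1,f_0,z_1,x_1,\dots$. He keeps $f_0$, and $f_1$ gets her first choice.

Second, $r_e$ moves $h_e$ to the front. This sends $d_0$ to $f_0$, who gets her first choice, and sends $m_1$ to $z_1$. The resulting chain follows $I_1$ and turns on the drain $e$, so $r_e$ returns to $y_1$. Both moves are best responses.

From now on, whatever the men in $A$ report, $h_e$ rejects $d_0$ and the three new women end with their first choices. Hence the two new pairs never have a better response. The old agents face the market of part (1) with $B=\{1\}$. ∎

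The first move in part (2) differs from a push-up only by a swap below the accomplice's partner, which has no immediate effect. So for convergence from the truthful profile, it matters that push-ups leave this part of the list in order.

### 4.2 Complexity of Reaching an NE

**Theorem 2 (Convergence is PSPACE-complete).** *Given an accomplice game and a reported profile, both of the following problems are PSPACE-complete, even if the strategic pairs are disjoint.*

1. *Is every sequence of better responses from this profile finite?*
2. *Does some sequence of better responses from this profile reach an NE?*

*The same holds if the sequences are restricted to best responses, to push-ups, or to moves that are both. Moreover, there are instances in which an NE is reachable, but only after $2^{n^{\Omega(1)}}$ moves.*

**The Circuit.** Fix an input to a deterministic polynomial-space machine that halts after at least two steps. Encode its configurations as bit strings, with a *flag* bit equal to $1$ exactly in accepting configurations. Regard an accepting configuration as its own successor, and a rejecting one as having none.

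Build a polynomial-size circuit $C(\mathbf c,\mathbf c')$ of NOR gates which, for a configuration $\mathbf c$, tests whether $\mathbf c'$ is its successor. List the gates, each before the gates it reads, and then list the bits of $\mathbf c$. If there are $q$ items in all, put
$$R=4q,\qquad N=2R-1,\qquad Q=8R.$$

Call the nonnegative integers *steps*, and the multiples of four *choice steps*. Round $t$ consists of steps $tR,\dots,tR+R-1$, and its choice steps represent the $q$ items in order. Its gates read $\mathbf c$ from round $t$ and $\mathbf c'$ from round $t+1$. Thus a gate step $\rho$ reads a set $D(\rho)$ of choice steps $\pi$ with
$$\rho+4\le\pi\le\rho+N-3 .$$

**The Main Track.** The track has $N$ lanes and circumference $Q$. Each step $\rho$ has a player $(\rho,0)$, and each choice step also has a player $(\rho,1)$. Players and positions are taken modulo $Q$. The arc of $(\rho,v)$ is
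$$(\rho+0.1v,\ \ \rho+N+0.4+0.2v).$$
Player $(\rho,v)$ watches his own overflow and the following wires.

- If $\rho$ is not a gate step, he watches lane $1$ at the point $\rho+2N+0.3$.
- If $\rho$ is a gate step, then for each $\pi\in D(\rho)$ he watches lane $\rho+N-\pi+1-v$ at the point $\pi+N+0.5$.

There is one exception: if $\rho$ represents the output gate, then $(\rho,0)$ watches only his overflow. The strategic pairs are $P_0$.

A state is *at time $\tau$* if its stuck players are $(\rho,v_\rho)$ for $\tau-N\le\rho<\tau$, one for each step, and all other raised players start in the zone
$$Z=(\tau-1+0.1v_{\tau-1},\ \ \tau+0.4+0.2v_{\tau-N}).\tag{2}$$
The raised arcs lie in $[\tau-N,\tau+N+0.6]$. Since $Q=4N+4$, Lemma 3 applies. Moreover, the points watched by stuck players, or by players starting in $Z$, are all less than $\tau+2N+1$, so they do not wrap around to this interval. The only possible waiting players are those of step $\tau$ and $(\tau-1,1)$.

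The initial state is at time $N$ and has no waiting player. Its values are those of the true computation in rounds $0$ and $1$, which are determined by the first three configurations.

Call a gate step $\rho$ *correct* if $v_\rho=\mathrm{NOR}(v_\pi:\pi\in D(\rho))$ and, for the output gate, also $v_\rho=1$. All other steps count as correct.

**Lemma 4 (One step of the queue).** *From a state at time $\tau$, every better response does one of the following.*

- *(a) It raises a player whose start is in $Z$, and the time remains $\tau$.*
- *(b) It lowers the player of step $\tau-N$, which is correct, and gives a state at time $\tau+1$.*
- *(c) It gives a dead state: one with zone $(\tau,\tau+0.4)$ in which no better response exists.*

*Conversely, if nobody is waiting, any player of step $\tau$ can be raised. If step $\tau-N$ is correct, a move of type (b) can then make him stuck.*

*Proof.* By Lemmas 1 and 3, every raise is of type (a). The lanes watched by a player of step $\tau$ lie beyond all raised arcs and are off. So raising him is a better response.

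Now suppose that the stuck player $(\rho,v)$ is lowered. His overflow is off before and after. If nobody is waiting, no lane turns on, and this is not a better response. Otherwise the first waiting player $j$ becomes stuck.

*Suppose $\rho$ is not a gate step.* The point $\rho+2N+0.3$ is uncovered before the move. It is covered afterwards exactly when $\rho=\tau-N$ and $j$ belongs to step $\tau$. This is (b).

*Suppose $\rho$ is a gate step.* After the move, the height at $\pi+N+0.5$ is at most $\max(\tau-\pi+1,0)$. The watched lane there has index at least $\rho+N-\pi>0$. So a better response requires $\tau\in\{\rho+N-1,\rho+N\}$. Since $N\equiv3\pmod4$, neither $\tau-1$ nor $\tau$ is then a choice step. Hence $j=(\tau,0)$ is the only waiting player.

If $\tau=\rho+N-1$, the new zone is $(\tau,\tau+0.4)$. It contains no start, so nobody is waiting and nobody can be raised. No lowering can turn a lane on. This is (c).

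If $\tau=\rho+N$, then for each $\pi\in D(\rho)$ the height at $\pi+N+0.5$ changes
$$\text{from }\ \tau-\pi-1+v_\pi\quad\text{to}\quad \tau-\pi+v_\pi .$$
For $v=1$, the watched lanes are $\tau-\pi$. All are on afterwards, and all were off beforehand exactly when every $v_\pi$ is $0$. For $v=0$, the watched lanes are $\tau-\pi+1$. All were off beforehand, and one is on afterwards exactly when some $v_\pi$ is $1$. The value-$0$ player of the output gate watches no lane and cannot be lowered.

By Lemma 1(3), the move is therefore a better response exactly when $\rho$ is correct. ∎

This lemma suffices for problem (1). Problem (2) needs more, because a wrong guess halts the main track and so produces an NE. We add a trap that only acceptance can stop.

**The Key.** Add a separate copy of $\mathcal R_1$, with the watched wires of Theorem 1 and with its player 1 raised. Let $\phi$ be the flag step of round $0$, and put
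$$\theta=\phi+N,\qquad \xi_1=\theta-0.2,\qquad \xi_2=\theta+0.42,\qquad \xi_3=\theta+0.45 .$$
Add one more player $*$, the *key*, with $T_*=\{\gamma_*\}$.

The wire $\beta_*$ feeds an entry on the main track at $\xi_2$. Its overflow feeds an entry at $\xi_1$. That overflow feeds an entry on the ring at the point $\frac14$, whose overflow is $\gamma_*$. The wire $\sigma_*$ feeds an exit on the main track at $\xi_3$. While the key is unraised, these devices affect neither track.

**Lemma 5 (Raising the key).** *Let $B$ be a set of main-track players whose closed arcs, together with $[\xi_1,\xi_3]$, miss a point. Let $H$ be the heights that Lemma 2 gives for $B$. Raise $B$, the key, and any set of ring players.*

1. *If $H(\xi_1)=H(\xi_2)=N$, there is a solution in which $\gamma_*=1$, the whole ring lane is on, and the main heights and main players' values $\sigma_j$ are unchanged. It is the least solution if player 1 is the only raised ring player.*
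2. *Otherwise, put $\xi=\xi_2$ if $H(\xi_2)<N$, and $\xi=\xi_1$ if not. There is a solution with $\sigma_*=0$ whose main track is given by Lemma 2 when the key is replaced by an ordinary player with arc $(\xi,\xi_3)$.*

*Proof.* (1) In the stated assignment all three of the key's entries overflow, and every exit on the ring has carry $1$. So it is a solution, and the least solution has height $0$ at the missed point.

Scanning from that point gives height $N$ on arrival at $\xi_1$, so the entry there cannot alter the lanes. The scan then gives height $N$ at $\xi_2$. Thus both main entries overflow, and the ring lane is on after $\frac14$. It reaches player 1's entry before his exit, so it passes every exit and returns to $\frac14$. Hence $\gamma_*=\sigma_*=1$, and the remaining values are forced.

(2) The ordinary player is stuck, because $H(\xi)<N$. If $\xi=\xi_2$, the key's first entry does not overflow, and his other entries are idle.

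If $\xi=\xi_1$, each value scanned between $\xi_1$ and $\xi_2$ is a monotone function of earlier values, so the height at $\xi_2$ remains $N$. The key's first entry overflows without altering the lanes, and his second entry acts as that of the ordinary player.

In both cases the ring entry has carry $0$, so $\gamma_*=0$. Complete the assignment by any solution on the ring. ∎

*Proof of Theorem 2.* Moves and equilibria can be recognized in polynomial space by enumerating lists. We can guess a path one move at a time, stopping when it reaches an NE or when its length exceeds the number of profiles. By Savitch's theorem and closure under complement, both problems are in PSPACE.

For hardness of (1), use the main track alone. At most three raises occur at each time. So by Lemma 4, an infinite sequence must pass through every time, and every step must be correct. The rounds then follow the machine's computation forever, which means that the machine accepts. Conversely, if it accepts, choosing the true values gives an infinite sequence. Thus every sequence is finite exactly when the machine rejects.

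For hardness of (2), add the ring and the key. We show that an NE is reachable exactly when the machine accepts.

*Suppose an NE is reachable.* While the key is unraised, the ring always has a better response. So the key is raised at some point. Consider the first such move. By Lemma 5(2), the zone contains both $\xi_1$ and $\xi_2$.

This excludes dead states. By formula (2), it forces $\tau\equiv\theta\pmod Q$ and $v_{\tau-N}=1$. Step $\tau-N$ is the flag of some round, and all earlier steps are correct. So that round contains a configuration of the true computation, and it is accepting.

*Suppose the machine accepts.* Follow the computation to a time $\tau\equiv\theta\pmod Q$ with $v_{\tau-N}=1$. Raise $(\tau,0)$, the only player whose start is in the zone. Then raise the key, which is a better response by Lemma 5(1). We claim that the result is an NE. The key and all ring players already watch a wire that is on, so they cannot move.

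Consider raising a main player $j$. His start lies outside the zone, so he would be stuck without the key. Apply Lemma 5 to the new raised set. In case (1) he is still stuck. In case (2) his raise has changed the height at $\xi_1$ or $\xi_2$, so his start is scanned before $\xi_2$. As it lies outside the zone, it is also scanned before $\xi_1$, and again he is stuck.

Consider lowering a stuck main player $i$. Without the key, $(\tau,0)$ would become stuck, giving heights $N-1$ at $\xi_1$ and $N$ at $\xi_2$. Lemma 5(2) therefore gives a solution in which the stuck arc $I_i$ is replaced by its subinterval $(\xi_1,\xi_3)$. No main lane turns on in this solution, and hence none turns on in the least solution. So this is not a better response, and the profile is an NE.

By Lemma 1(3), restricting to best responses or push-ups does not change the possible sequences of raised sets. Finally, applying the construction to a machine that accepts after exponentially many steps gives the length bound. ∎

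### 4.3 Convergence under Complete Alliances

Say that alliances are *complete* if $P=A\times W$ for some $A\subseteq M$. Theorem 1 shows that $n-1$ allies per man do not ensure that an NE is reachable. We now show that $n$ allies do.

**Theorem 3 (Paths to an NE).** *In every market with complete alliances, and from every profile, some sequence of $O(n^5)$ better responses reaches an NE with a stable outcome. Such a sequence can be found in polynomial time.*

The proof uses the following move. Suppose $(m,x)$ blocks the current outcome. Since the women are truthful, $m$ has not proposed to $x$, so he is misreporting and belongs to $A$. Let $\Lambda$ be a prefix of his list all of whose members currently reject him. A *repair after $\Lambda$* replaces his list by
$$\Lambda,\quad x,\quad\text{the remaining women in true order}.$$

**Lemma 6 (Repair).** *A repair is a better response. If a man's list came from a repair after $\Lambda$ with $x$, and he repairs again after $\Lambda$ with $x'$, then $x'\succ_m x$.*

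*Proof.* By (F2), no member of $\Lambda$ is on his menu. So he proposes to $x$, who gains. He obtains either $x$ or the truly best woman on his menu, so he does not lose.

At the second repair, he is rejected by all of $\Lambda$. If $x$ also rejected him, he would have proposed to every woman he truly prefers to his partner, and he could not be in a blocking pair. So his partner is $x$, and $x'\succ_m x$. ∎

For a list $\ell$, let $z\cdot\ell$ be the list obtained by moving $z$ to the front.

**Lemma 7 (Leaving a stable outcome).** *Suppose the profile $\mathbf q$ has a stable outcome $\mu$ and is not an NE. Then there are $m\in A$ and a woman $z$ with $m\succ_z\mu(z)$ such that reporting $z\cdot\mathbf q_m$ is a better response. Its outcome $\nu$ satisfies $\nu(m)=\mu(m)$ and $\nu\succeq_W\mu$.*

*Proof.* Take any better response, by a man $m$. In the resulting run, consider the first proposal from a man $m'$ to a woman $z$ with $m'\succ_z\mu(z)$.

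If $m'\ne m$, he reports $\mu(m')$ above $z$, because $\mu$ is stable for $\mathbf q$. So $\mu(m')$ has already rejected him for a better man, contradicting the choice of proposal. Hence $m'=m$.

Stability gives $\mu(m)\succ_m z$. Since $m$ does not lose, $z$ rejects him, so she is not on his menu. With $z\cdot\mathbf q_m$ he therefore keeps $\mu(m)$, and $z$ gains. The new outcome is also stable for $\mathbf q$, so (F1) gives $\nu\succeq_W\mu$. ∎

*Proof of Theorem 3.* First perform repairs with empty prefix until the outcome is stable. By Lemma 6, this takes at most $n^2$ moves.

Now let $\mathbf q$ have a stable outcome $\mu$. We show that $O(n^3)$ moves reach either an NE with outcome $\mu$, or a stable outcome $\nu\ne\mu$ with $\nu\succeq_W\mu$. The latter can happen at most $n^2$ times, so this suffices.

If $\mathbf q$ is not an NE, begin a *trial* with the move of Lemma 7. Throughout the trial we maintain three properties:

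- the profile is $(z\cdot\mathbf q_m,\mathbf q_{-m})$;
- the outcome of $\mathbf q$ is $\mu$;
- $m\succ_z\mu(z)$, and hence $\mu(m)\succ_m z$.

Let $\nu$ be the current outcome. Then $\nu(m)\in\{z,\mu(m)\}$ by (F2), and $\nu\neq\mu$ because $m$ proposes to $z$.

If some woman prefers $\mu$ to $\nu$, then $m$ returns to $\mathbf q_m$. This is a better response, and the trial *fails*. If $\nu\succeq_W\mu$ and $\nu$ is stable, we are done.

Otherwise $\nu\succeq_W\mu$, and some pair $(m',x)$ blocks $\nu$. Since $m'\succ_x\mu(x)$, stability of $\mu$ gives
$$\mu(m')\succ_{m'}x\succ_{m'}\nu(m').$$

*If $m'=m$*, then $\nu(m)=z$. He switches to $x\cdot\mathbf q_m$. He obtains $x$ or $\mu(m)$, and $x$ gains, so this is a better response. The trial continues with $z$ replaced by the truly better woman $x$.

*If $m'\ne m$*, then the woman $\nu(m')$ prefers him to her partner in $\mu$. So he reports her below $\mu(m')$, and he is currently rejected by the whole prefix $\Lambda$ of his list that ends with $\mu(m')$. He repairs after $\Lambda$, and we make the same change in $\mathbf q$. The change lies below his partner in $\mu$, so $\mathbf q$ still has outcome $\mu$.

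After a failure we start another trial, unless $\mathbf q$ is an NE.

While $\mu$ is fixed, each man's prefix $\Lambda$ is fixed, and his list in $\mathbf q$ changes only through repairs. By Lemma 6, there are at most $n^2$ repairs over all these trials. Every trial starts with $\nu\succeq_W\mu$ and $\nu(m)=\mu(m)$, so it cannot fail before another man repairs. Hence there are at most $n^2+1$ trials, each with at most $n+1$ moves by its initiator. This gives the bound $O(n^3)$.

Every move can be found with polynomially many runs of DA. ∎

Consequently, under complete alliances, any dynamic that selects each available better response with probability bounded away from zero converges almost surely.

### 4.4 Length of Dynamics

A *uniform dynamic* repeatedly draws a strategic agent uniformly from those who have a better response, and lets that agent play any such response.

**Theorem 4 (Slow convergence).** *For infinitely many $n$, there is a market with complete alliances, and a profile one adjacent swap away from the truth, from which every uniform dynamic takes $n^{\Omega(n)}$ expected steps to reach an NE.*

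*Proof.* Use $\mathcal R_L$ with no watched wires, so that $n=11(3L+2)$. Start with one raised player.

Consider a state of the form (1) with $r=|B|$. By Lemmas 1 and 3, the only candidates to move are the stuck player $i$ and the $L+1-r$ unraised players among $i+1,\dots,i+L$. All of them can move: lowering $i$ benefits $x_i$, and raising $j$ benefits $z_j$. Each move preserves the form (1), unless it empties $B$.

Thus $r$ decreases with probability $1/(L+2-r)$ and increases otherwise, and no NE is reached before $r=0$. Let $E_r$ be the expected time to pass from $r$ to $r-1$. Then $E_{L+1}=1$ and
$$E_r=(L+2-r)+(L+1-r)E_{r+1}\qquad(1\le r\le L).$$
Hence $E_1\ge L!=n^{\Omega(n)}$. ∎

## 5 Beyond Accomplice Manipulation Games

### 5.1 One-for-Many Manipulation Games

In a one-for-many game, a man moves only if he does not lose and the outcome is a Pareto improvement for his set of beneficiaries (Hosseini, Umar, and Vaish, 2022; Hosseini, Lisowski, and Pathak, 2025). When these sets are singletons, this is the accomplice game. Our hardness proof uses only that case.

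**Corollary 1.** *Theorem 2 also holds for one-for-many manipulation games.*

### 5.2 Woman Self-Manipulation Games

Here the men are truthful. A better response is a permutation of a strategic woman's list that gives her a truly better partner.

**Theorem 5 (Slow self-manipulation).** *For infinitely many $n$, there is a self-manipulation game, and a profile one adjacent swap away from the truth, from which every uniform dynamic takes $n^{\Omega(n)}$ expected steps to reach an NE. Every better response along the way is a best response.*

*Proof.* In the market of Theorem 4, replace each $m_j$ by a strategic woman $f_j$ and two men $b_j,d_j$. The list of $b_j$ begins $f_j,z_j$, and that of $d_j$ begins $f_j,x_j$. Woman $z_j$ lists $b_j,r_{\beta_j}$, and $x_j$ lists $d_j,r_{\sigma_j}$. Put $\mathrm{dest}(\gamma_j)=f_j$. The true list of $f_j$ begins $r_{\gamma_j},b_j,d_j$.

Call $j$ unraised if $f_j$ reports $b_j$ above $d_j$. Call $j$ raised if she reports the three men in the order $r_{\gamma_j},d_j,b_j$. When all lists have these forms, no man leaves his displayed list.

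An unraised woman rejects $d_j$ and keeps $b_j$, because $\gamma_j$ cannot turn on before $\beta_j$. A raised woman rejects $b_j$, and she rejects $d_j$ exactly when $\gamma_j$ turns on. So DA again computes the least solution. Woman $f_j$ gets $b_j$ if unraised, $r_{\gamma_j}$ if waiting, and $d_j$ if stuck.

Any other list ranks $d_j$ above both other men. It gives her $d_j$ or someone worse, so it is never an improvement. The better responses are therefore exactly the switches in the proof of Theorem 4, and each gives the best attainable partner. The same recurrence applies. ∎

## 6 Conclusion and Future Work

The fast convergence of accomplice manipulation depends on a truthful start. From other profiles, disjoint pairs can simulate polynomial-space computation, and every equilibrium may be out of reach. Complete alliances restore short paths to a stable equilibrium, although random play may be very slow to find one.

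Two questions remain. Theorems 1 and 2 use the defining rule of the game, that a man moves only when an ally gains. We do not know whether traps persist if men may also move purely for their own benefit. Theorem 3 uses better responses, and we do not know whether best responses always suffice.
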